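\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pdet}{pdet}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Bregman quasi-Newton Updates:\\ A Short Proof of the Robustness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara derived a family of quasi-Newton updates from Bregman divergences. Their main theorem says that, in this family, only the standard BFGS update of the Hessian approximation has bounded sensitivity to an error in the line search. We give a short and self-contained proof. The inequality of arithmetic and geometric means reduces the variational problem to one scalar variable. For the inverse Hessian updates it then suffices to differentiate the secant condition, and for the DFP-type Hessian update it suffices to differentiate a determinant. Both arguments treat all potentials at once, without computing the influence function, and they need weaker hypotheses than the original ones. A short proof of the accompanying convergence theorem is included.
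\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $f:\R^n\to\R$ be twice continuously differentiable. To solve
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\R^n,
\end{align*}
a quasi-Newton method takes steps $x_{k+1}=x_k-\alpha_kB_k^{-1}\nabla f(x_k)$, where the positive definite matrix $B_k$ stands in for the Hessian. The next matrix has to satisfy the secant condition
\begin{align*}
 B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=\nabla f(x_{k+1})-\nabla f(x_k).
\end{align*}
One may store either $B_k$ or $H_k=B_k^{-1}$. We refer to \cite{NW} for background.

Fletcher \cite{Fletcher} characterized the BFGS and DFP updates as minimizers of a trace minus log-determinant function under the secant condition; see \cite{GGS,Pavon} for later derivations. Kanamori and Ohara \cite{KO1,KO2} replaced this function with the Bregman divergence of a potential $V(\det B)$. Each $V$ gives four formulae, of BFGS or DFP type and for $B_k$ or $H_k$. They measured the effect of an inexact line search on each formula by the gross error sensitivity, a notion from robust statistics \cite{Hampel}. Their main result \cite[Theorems 7--10]{KO2}, which we call the robustness theorem, is that this quantity is finite only for the standard BFGS update of $B_k$. Our aim is to simplify its proof.

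The only earlier proof known to us is that of \cite{KO2}. There the update formula is verified through Lagrange multipliers and the strict convexity of $V(\det B)$, and its smoothness is deduced from an implicit matrix equation. Next, the full derivative of the update with respect to both secant vectors is computed. This expression is then estimated for each of the four formulae, separately for logarithmic and non-logarithmic $V$.

Our proof replaces these steps with three observations.
\begin{enumerate}
 \item By the AM--GM inequality, the variational problem has only one scalar unknown. This gives existence, uniqueness, the formula and its smoothness together. The influence function of the BFGS-type update of $B_k$ can be read off from the formula.
 \item The derivative of the secant condition $Hy=s$ is $\dot Hy=-H\dot y$. The right-hand side is already unbounded, so both updates of $H_k$ have infinite sensitivity, whatever $V$ is.
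 \item The DFP-type update maps a whole curve of matrices $B_k$ to a single matrix. Along this curve the derivative of $\log\det B_{k+1}$ is unbounded, whatever $V$ is.
\end{enumerate}

Some ingredients are borrowed. Dennis and Wolkowicz \cite{DW} related scaled updates to the ratio of the arithmetic and geometric means of the eigenvalues, and the first observation is in that spirit. The test matrices in Appendices \ref{app:BFGS-B} and \ref{app:H} are simpler versions of those in \cite{KO2}. The convergence proof combines the rescaling of \cite{KO2} with the trace and determinant method of Powell \cite{Powell} and of Byrd and Nocedal \cite{BN}. It uses estimates of the kind found in \cite{JJM,Rodomanov}, and we claim no new idea for it.

The paper is arranged as follows. Section \ref{sec:bregman} recalls the divergence and Section \ref{sec:update} solves the variational problem. Section \ref{sec:convergence}, which is not used later, treats convergence. The robustness theorem is stated in Section \ref{sec:robust}, and Section \ref{sec:conclusion} contains closing comments. Lemma \ref{lem:secant} and Appendices \ref{app:update} and \ref{app:robust} make up the whole proof of the robustness theorem. Appendix \ref{app:degenerate} settles a degenerate case.

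We use the following notation. The set of symmetric positive definite $n\times n$ matrices is $\PD(n)$. For $p\neq0$, we write $\K(p)$ for the set of symmetric positive semidefinite matrices whose kernel is the line $\R p$. For $C\in\K(p)$, the product of the $n-1$ positive eigenvalues is $\pdet C$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We assume $n\geq2$.\footnote{For $n=1$ the secant condition determines the update, Theorem \ref{thm:update} is immediate, and Section \ref{sec:convergence} holds unchanged.}

\section{Potential Functions and their Bregman Divergences}
\label{sec:bregman}
\begin{definition}[potential]
A three times continuously differentiable function $V:(0,\infty)\to\R$ is a potential if, for every $z>0$,
\begin{align*}
 \nu(z):=-zV'(z)>0,\qquad \beta(z):=\frac{z\nu'(z)}{\nu(z)}<\frac1n .
\end{align*}
\end{definition}
The definition in \cite{KO2} also lists strict convexity of $V$ and a limit condition at $z=0$. We use neither, so every potential of \cite{KO2} is covered. We put
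\begin{align*}
 \kappa(z)=\frac{1}{1-(n-1)\beta(z)}>0 .
\end{align*}
The Bregman divergence of $V(\det P)$, studied in \cite{OE}, is
\begin{align*}
 D_V(P,Q)=V(\det P)-V(\det Q)+\nu(\det Q)\big(\tr(Q^{-1}P)-n\big),\qquad P,Q\in\PD(n).
\end{align*}

\begin{example}
The function $\beta$ vanishes identically if and only if $V(z)=-a\log z+b$ with $a>0$. We call such a potential logarithmic. It leads to Fletcher's problem, and so to the standard BFGS and DFP updates.
\end{example}

\section{The quasi-Newton Update Formula of a Potential}
\label{sec:update}
All four updates come from the problem
\begin{align}
 \label{eq:problem}
 \min_{X\in\PD(n)}\ D_V(X,A)\quad\text{subject to}\ \ Xp=q,
\end{align}
where $A\in\PD(n)$ and $p^\top q>0$. Its feasible set has the following standard description.

\begin{lemma}
\label{lem:secant}
Let $p^\top q>0$. The matrices $X\in\PD(n)$ with $Xp=q$ are exactly
\begin{align*}
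 X=C+\frac{qq^\top}{p^\top q},\quad C\in\K(p),
 \qquad\text{and}\qquad \det X=\frac{p^\top q}{\|p\|^2}\pdet C .
\end{align*}
\end{lemma}
\begin{proof}
For symmetric $X$, put $C=X-qq^\top/p^\top q$. Then $Xp=q$ means $Cp=0$, that is, $C=\mathrm{diag}(0,S)$ in an orthonormal basis beginning with $p/\|p\|$. In this case the first column of $X$ is $q/\|p\|$, and $S$ is the Schur complement of $X_{11}=p^\top q/\|p\|^2>0$. Hence $X$ is positive definite if and only if $S$ is, and $\det X=X_{11}\det S$.
\end{proof}

\begin{theorem}
\label{thm:update}
Put $d=\det A$ and $r=p^\top q/p^\top Ap$. The equation
\begin{align}
 \label{eq:theta}
 \nu(r\theta^{n-1}d)=\theta\,\nu(d)
\end{align}
has exactly one root $\theta>0$, and the unique solution of \eqref{eq:problem} is
\begin{align}
 \label{eq:U}
 U(A;p,q)=\theta\bigg(A-\frac{App^\top A}{p^\top Ap}\bigg)+\frac{qq^\top}{p^\top q}.
\end{align}
Its determinant is $z=r\theta^{n-1}d$. For fixed $d$, both $z$ and $\theta$ are $C^2$ functions of $r$, with
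\begin{align}
 \label{eq:derivative}
 \frac{\partial\log z}{\partial\log r}=\kappa(z),\qquad
 \frac{\partial\log\theta}{\partial\log r}=\beta(z)\kappa(z).
\end{align}
\end{theorem}
Appendix \ref{app:update} contains the proof. If $r=1$, the root of \eqref{eq:theta} is $\theta=1$. In particular,
\begin{align}
 \label{eq:fixed}
 Ap=q\quad\Longrightarrow\quad U(A;p,q)=A .
\end{align}

The $V$-BFGS update is $B_{k+1}=U(B_k;s_k,y_k)$, and the $V$-DFP update is $H_{k+1}=U(H_k;y_k,s_k)$. Since $\theta=\nu(z)/\nu(d)$, formula \eqref{eq:U} is the one in \cite[Theorem 1]{KO2}. It is a self-scaling update in the sense of Oren and Luenberger \cite{OL}.

\section{Convergence of the $V$-BFGS Method}
\label{sec:convergence}
\begin{assumption}
\label{ass:f}
The level set $\mathcal L=\{x\mid f(x)\leq f(x_0)\}$ is convex, and $mI\preceq\nabla^2f(x)\preceq MI$ on $\mathcal L$ for some constants $m,M>0$.
\end{assumption}
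Under this assumption $\mathcal L$ is compact, $f$ has a unique minimizer $x^*$, and Taylor's formula gives
\begin{align}
 \label{eq:strong}
 \frac m2\|x-x^*\|^2\leq f(x)-f(x^*)\leq\frac{\|\nabla f(x)\|^2}{2m},\qquad x\in\mathcal L .
\end{align}
Write $g_k=\nabla f(x_k)$. If $g_k=0$, the method stops at $x^*$. Otherwise $\alpha_k>0$ is chosen to satisfy the Wolfe conditions with fixed $0<c_1<c_2<1$. As $g_k^\top s_k<0$, these read
\begin{align}
 \label{eq:wolfe}
 f(x_k)-f(x_{k+1})\geq c_1|g_k^\top s_k|,\qquad s_k^\top y_k\geq(1-c_2)|g_k^\top s_k| .
\end{align}

\begin{theorem}[{\cite[Theorem 3]{KO2}}]
Let Assumption \ref{ass:f} hold, and let $0<L_1\leq\nu\leq L_2$ for constants $L_1,L_2$. For every $B_0\in\PD(n)$, the $V$-BFGS iterates converge to $x^*$.
\end{theorem}
\begin{proof}
We may assume that the method never stops. Put $\nu_k=\nu(\det B_k)$ and $\bar B_k=B_k/\nu_k$. Theorem \ref{thm:update}, in which $\theta=\nu_{k+1}/\nu_k$, gives
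\begin{align*}
 \tr\bar B_{k+1}-\tr\bar B_k=\frac{\|y_k\|^2}{\nu_{k+1}s_k^\top y_k}-b_k,\qquad
 \rho_k:=\frac{\det\bar B_{k+1}}{\det\bar B_k}=\frac r\theta=\frac{s_k^\top y_k}{\nu_{k+1}s_k^\top\bar B_ks_k},
\end{align*}
where $b_k=\|\bar B_ks_k\|^2/s_k^\top\bar B_ks_k$. The vector $\bar B_ks_k$ is parallel to $g_k$, so by \eqref{eq:wolfe}
\begin{align}
 \label{eq:brho}
 b_k\rho_k=\frac{\|g_k\|^2\,s_k^\top y_k}{\nu_{k+1}(g_k^\top s_k)^2}
 \geq\frac{c_1(1-c_2)\|g_k\|^2}{L_2\,(f(x_k)-f(x_{k+1}))}.
\end{align}
We have $y_k=Gs_k$, where $G$ is the mean of $\nabla^2f$ over the segment from $x_k$ to $x_{k+1}$. Since $0\prec G\preceq MI$, it follows that $\|y_k\|^2\leq Ms_k^\top y_k$. Using $b_k\geq\log b_k$, we see that the positive function $\psi(B)=\tr B-\log\det B$ satisfies
\begin{align*}
 \psi(\bar B_{k+1})-\psi(\bar B_k)\leq M/L_1-\log(b_k\rho_k).
\end{align*}
The values $f(x_k)$ decrease to a finite limit. If $\inf_k\|g_k\|>0$, then \eqref{eq:brho} sends the right-hand side to $-\infty$, which contradicts $\psi>0$. Thus $\inf_k\|g_k\|=0$. By \eqref{eq:strong}, the limit of $f(x_k)$ is $f(x^*)$, and $x_k\to x^*$.
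\end{proof}

\section{Robustness of the Update Formulae}
\label{sec:robust}
We adopt the model of line search error from \cite{KO2}. Fix $s,y\in\R^n$ with $s^\top y>0$ and a nonempty bounded set $\Y\subset\R^n$. A relative error $\eps$ in the step length replaces $s$ with $(1+\eps)s$, and $y$ with $y+\eps\bar y$ for some $\bar y\in\Y$. After division by $1+\eps$, the secant condition becomes $Bs=y_\eps$, or $Hy_\eps=s$, where
\begin{align*}
 y_\eps=\frac{y+\eps\bar y}{1+\eps}=y+\frac{\eps}{1+\eps}\,u,\qquad u=\bar y-y .
\end{align*}
So only one of the two vectors moves, and its velocity at $\eps=0$ is $u$. Under this constraint, the four updates have the following objective functions and solutions:
\begin{align*}
 &\text{($V$-BFGS-B)} && D_V(B,B_k), && B(\eps)=U(B_k;s,y_\eps),\\
 &\text{($V$-DFP-B)} && D_V(B^{-1},B_k^{-1}), && B(\eps)=U(B_k^{-1};y_\eps,s)^{-1},\\
 &\text{($V$-BFGS-H)} && D_V(H^{-1},H_k^{-1}), && H(\eps)=U(H_k^{-1};s,y_\eps)^{-1},\\
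 &\text{($V$-DFP-H)} && D_V(H,H_k), && H(\eps)=U(H_k;y_\eps,s).
\end{align*}
By Theorem \ref{thm:update}, the solutions are unique and $C^2$ near $\eps=0$, which is \cite[Theorem 6]{KO2}.

A dot denotes the derivative at $\eps=0$. The matrix $\dot B$ is the \emph{influence function}, and the \emph{gross error sensitivity} is
\begin{align*}
 \sup\big\{\|\dot B\|_F\ \big|\ B_k\in\PD(n),\ \bar y\in\Y\big\}.
\end{align*}
For the last two updates, $\dot H$ and $H_k$ take the place of $\dot B$ and $B_k$. The robustness theorem consists of the next three statements, which are proved in Appendix \ref{app:robust}. Table \ref{tbl:summary} gives an overview.

\begin{table}[tb]
\centering
\caption{Gross error sensitivity when $n\geq3$ and $\Y$ has an interior point.}
\label{tbl:summary}
\vspace{2mm}
\begin{tabular}{l|l|l}
 update & sensitivity & what the proof differentiates\\\hline
 $V$-BFGS-B & finite iff $V$ is logarithmic & formula \eqref{eq:U} with $p$ fixed\\
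 $V$-DFP-B & $\infty$ & the determinant\\
 $V$-BFGS-H, $V$-DFP-H & $\infty$ & the secant condition
\end{tabular}
\end{table}

\begin{theorem}[$V$-BFGS-B]
\label{thm:BFGS-B}
Let $n\geq3$. If $V$ is logarithmic, or if $s^\top\bar y=s^\top y$ for all $\bar y\in\Y$, the gross error sensitivity of $V$-BFGS-B is the finite number $\sup_{\bar y\in\Y}\|E(\bar y-y)\|_F$, where
\begin{align*}
 E(u)=\frac{uy^\top+yu^\top}{s^\top y}-\frac{s^\top u}{(s^\top y)^2}\,yy^\top .
\end{align*}
In all other cases it is infinite. Hence $-\log z$ minimizes the sensitivity among all potentials. If $s^\top\bar y\neq s^\top y$ for some $\bar y\in\Y$, it is the only minimizer, up to a positive factor and an additive constant.
\end{theorem}

\begin{theorem}[$V$-DFP-B]
\label{thm:DFP-B}
Let $n\geq2$ and $\Y\not\subset\R y$. For every potential $V$, the gross error sensitivity of $V$-DFP-B is infinite.
\end{theorem}

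\begin{theorem}[$V$-BFGS-H and $V$-DFP-H]
\label{thm:H}
Let $n\geq2$ and $\Y\not\subset\R y$. For every potential $V$, the gross error sensitivities of $V$-BFGS-H and $V$-DFP-H are infinite.
\end{theorem}

Theorem \ref{thm:BFGS-B} is \cite[Theorem 7]{KO2}. The case in which all potentials tie is noted in the proof given there. Theorems \ref{thm:DFP-B} and \ref{thm:H} strengthen \cite[Theorems 8 and 9]{KO2}, which require an interior point of $\Y$ and, respectively, $n\geq3$ and $n\geq4$.

The statement on $V$-DFP-H in \cite[Theorem 10]{KO2} assumes only that $n\geq3$ and $\Y$ is bounded, but its proof inherits the interior point assumption from Theorem 9 of that paper. Some such assumption is necessary, because every sensitivity is zero for $\Y=\{y\}$. The next proposition, proved in Appendix \ref{app:degenerate}, covers the sets left out above. With it, all four updates are decided for every bounded $\Y$ when $n\geq3$.

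\begin{proposition}
\label{prop:degenerate}
Let $n\geq3$ and $\Y\subset\R y$. Each of the four sensitivities is finite if and only if $V$ is logarithmic or $\Y=\{y\}$.
\end{proposition}

\section{Concluding Remarks}
\label{sec:conclusion}
The three parts of the robustness theorem have different causes. For $V$-BFGS-B, the scaling factor $\theta$ is the only source of unboundedness. For $V$-DFP-B, the update forgets the direction of $B_k^{-1}y$, while its derivative still depends on that direction. For the inverse Hessian the divergence plays no part: Appendix \ref{app:H} applies to any differentiable update rule that satisfies the secant condition and leaves $H_k$ unchanged when $H_ky=s$.

The condition $n\geq3$ in Theorem \ref{thm:BFGS-B} cannot be removed. For $n=2$, Lemma \ref{lem:secant} shows that $B(0)-yy^\top/s^\top y$ has rank one and norm $z\|s\|^2/s^\top y$, where $z=\det B(0)$. By \eqref{eq:influence} below, the sensitivity is then finite whenever $z\beta(z)\kappa(z)$ is bounded. This holds for the non-logarithmic potential $V(z)=\log(1+z)-2\log z$, which has $\beta(z)=-z/((1+z)(2+z))$.

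\appendix

\section{Proof of Theorem \ref{thm:update}}
\label{app:update}
For $\det T=1$, the substitution
\begin{align*}
 (X,A,p,q)\mapsto(T^\top XT,\ T^\top AT,\ T^{-1}p,\ T^\top q)
\end{align*}
preserves the divergence, the constraint, $r$ and $d$, and it transforms the right-hand side of \eqref{eq:U} in the same way as $X$. Taking $T=a^{1/2}A^{-1/2}$ with $a=d^{1/n}$, we may assume $A=aI$.

By Lemma \ref{lem:secant}, the feasible matrices are $X=aC+qq^\top/p^\top q$ with $C\in\K(p)$, and $\det X=rd\pdet C$. Define $\theta>0$ by $\pdet C=\theta^{n-1}$. Up to an additive constant, the objective function is
\begin{align*}
 V(r\theta^{n-1}d)+\nu(d)\tr C\ \geq\ V(r\theta^{n-1}d)+(n-1)\nu(d)\,\theta\ =:\ \phi(\theta).
\end{align*}
This is the AM--GM inequality for the positive eigenvalues of $C$. Equality holds exactly when $C=\theta(I-pp^\top/\|p\|^2)$, that is, when $X$ has the form \eqref{eq:U}.

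It remains to minimize $\phi$. With $F(\theta)=\nu(r\theta^{n-1}d)/\theta$ we have
\begin{align*}
 \phi'(\theta)=(n-1)\big(\nu(d)-F(\theta)\big),\qquad
 \frac{\partial\log F}{\partial\log\theta}=(n-1)\beta(r\theta^{n-1}d)-1<-\frac1n .
\end{align*}
Thus $F$ decreases strictly from $\infty$ to $0$. So \eqref{eq:theta} has exactly one root, and this root is the unique minimizer of $\phi$. Since $\nu$ is $C^2$ and $F'\neq0$, the scalar implicit function theorem shows that the root is $C^2$ in $r$. Differentiating
\begin{align*}
 \log\theta=\log\nu(z)-\log\nu(d),\qquad \log z=\log r+(n-1)\log\theta+\log d
\end{align*}
with respect to $\log r$ gives \eqref{eq:derivative}. \qed

\section{Proofs for the Gross Error Sensitivity}
\label{app:robust}

\subsection{Proof of Theorem \ref{thm:BFGS-B}}
\label{app:BFGS-B}
In formula \eqref{eq:U} for $U(B_k;s,y_\eps)$, the matrix in parentheses does not depend on $\eps$, and the last term has derivative $E(u)$. Moreover $\dot r/r=s^\top u/s^\top y$. Hence \eqref{eq:derivative} gives
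\begin{align}
 \label{eq:influence}
 \dot B=\beta(z)\kappa(z)\,\frac{s^\top u}{s^\top y}\bigg(B(0)-\frac{yy^\top}{s^\top y}\bigg)+E(u),\qquad z=\det B(0).
\end{align}
If $\beta\equiv0$ or $s^\top u=0$, then $\dot B=E(u)$, which proves the first assertion.

Otherwise, fix $d$ with $\beta(d)\neq0$ and $\bar y\in\Y$ with $s^\top u\neq0$. Put $c=d\|s\|^2/s^\top y$. Since $n\geq3$, for each $t>0$ there is $C_t\in\K(s)$ whose positive eigenvalues are $t$, $c/t$ and $n-3$ ones. Take $B_k=C_t+yy^\top/s^\top y$. By Lemma \ref{lem:secant} and \eqref{eq:fixed}, we have $B(0)=B_k$ and $z=d$. So $\dot B-E(u)$ is a fixed nonzero multiple of $C_t$, and it is unbounded as $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:DFP-B}}
\label{app:DFP-B}
Choose $\bar y\in\Y\setminus\R y$. Then $u$ and $y$ are linearly independent, so there is a vector $w$ with $w^\top y=0$ and $w^\top u=1$. Fix any $C\in\K(y)$ and put $H_*=C+ss^\top/s^\top y$. Take
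\begin{align*}
 B_k^{-1}=C+\frac{hh^\top}{s^\top y},\qquad h=s+tw .
\end{align*}
As $h^\top y=s^\top y$, Lemma \ref{lem:secant} shows that this matrix is positive definite, that it maps $y$ to $h$, and that its determinant $d$ does not depend on $t$.

For $B(\eps)^{-1}=U(B_k^{-1};y_\eps,s)$ we have $r=s^\top y_\eps/y_\eps^\top B_k^{-1}y_\eps$. At $\eps=0$, therefore,
\begin{align*}
 r=\theta=1,\qquad \dot r=\frac{s^\top u-2h^\top u}{s^\top y}=-\frac{s^\top u+2t}{s^\top y},
\end{align*}
and \eqref{eq:U} gives $B(0)^{-1}=H_*$ for every $t$. By \eqref{eq:derivative},
\begin{align*}
 \tr(H_*\dot B)=\frac{\partial}{\partial\eps}\log\det B(\eps)\Big|_{\eps=0}
 =-\kappa(d)\,\dot r=\kappa(d)\,\frac{s^\top u+2t}{s^\top y}.
\end{align*}
Since $H_*$ and $\kappa(d)>0$ are fixed, $\|\dot B\|_F\to\infty$ as $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:H}}
\label{app:H}
Let $\bar y$, $w$ and $H_*$ be as in Appendix \ref{app:DFP-B}, and take $H_k=H_*+tww^\top$ with $t>0$. Then $H_ky=s$, so $H(0)=H_k$ for both updates by \eqref{eq:fixed}. Differentiating $H(\eps)y_\eps=s$ gives
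\begin{align*}
 \dot Hy=-H_ku=-H_*u-tw .
\end{align*}
Hence $\|\dot H\|_F\to\infty$ as $t\to\infty$. \qed

\section{Proof of Proposition \ref{prop:degenerate}}
\label{app:degenerate}
If $\bar y=cy$, then $y_\eps=\lambda y$ with $\lambda(0)=1$ and $\dot\lambda=c-1$. Each of the four updated matrices is $X=U(A;p,\mu q)$ or $X^{-1}$. Here $A$ is the input matrix or its inverse, and $(p,q,\mu)$ is $(s,y,\lambda)$ or $(y,s,1/\lambda)$.

By Lemma \ref{lem:secant}, the matrix $C=A-App^\top A/p^\top Ap$ lies in $\K(p)$, and $(C+qq^\top/p^\top q)^{-1}=C'+pp^\top/p^\top q$ for some $C'\in\K(q)$. Neither $C$ nor $C'$ depends on $\eps$. We have
\begin{align*}
 X=\theta C+\mu\,\frac{qq^\top}{p^\top q},\qquad
 X^{-1}=\theta^{-1}C'+\mu^{-1}\frac{pp^\top}{p^\top q}.
\end{align*}
The first identity is \eqref{eq:U}. The second holds because $Cp=C'q=0$ makes the product of the two right-hand sides independent of $\theta$ and $\mu$.

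The derivatives of the rank-one terms are bounded uniformly in $A$ and $\bar y\in\Y$. If $V$ is logarithmic or $\Y=\{y\}$, then $\dot\theta=0$ and the sensitivities are finite.

Otherwise, fix $\bar y=cy\in\Y$ with $c\neq1$ and $d$ with $\beta(d)\neq0$. Let $A$ range over the matrices with $Ap=q$ and $\det A=d$. Then $\theta(0)=1$, and $\dot\theta=\pm(c-1)\beta(d)\kappa(d)$ is a nonzero constant. By Lemma \ref{lem:secant}, $C$ ranges over all elements of $\K(p)$ with a prescribed value of $\pdet$, and the same holds for $C'$ in $\K(q)$. Both sets are unbounded for $n\geq3$, so all four sensitivities are infinite. \qed

\begin{thebibliography}{99}
\bibitem{BN} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.
\bibitem{DW} J.~E. Dennis, Jr. and H.~Wolkowicz. Sizing and least-change secant methods. \emph{SIAM J. Numer. Anal.}, 30:1291--1314, 1993.
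\bibitem{Fletcher} R.~Fletcher. A new variational result for quasi-Newton formulae. \emph{SIAM J. Optim.}, 1:18--21, 1991.
\bibitem{GGS} O.~G\"uler, F.~G\"urtuna, and O.~Shevchenko. Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates. \emph{Optim. Methods Softw.}, 24:45--62, 2009.
\bibitem{Hampel} F.~R. Hampel, E.~M. Ronchetti, P.~J. Rousseeuw, and W.~A. Stahel. \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.
\bibitem{JJM} Q.~Jin, R.~Jiang, and A.~Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731, 2024.
\bibitem{KO1} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates I: An information geometrical framework. arXiv:1010.2847, 2010.
\bibitem{KO2} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates II: Convergence and robustness properties. arXiv:1010.2846, 2010.
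\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.
\bibitem{OE} A.~Ohara and S.~Eguchi. Geometry on positive definite matrices and $V$-potential function. Research Memorandum, Institute of Statistical Mathematics, 2005.
\bibitem{OL} S.~S. Oren and D.~G. Luenberger. Self-scaling variable metric (SSVM) algorithms, Part I. \emph{Management Science}, 20:845--862, 1974.
\bibitem{Pavon} M.~Pavon. A variational derivation of a class of BFGS-like methods. arXiv:1712.00680, 2017.
\bibitem{Powell} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proceedings 9, pages 53--72, 1976.
\bibitem{Rodomanov} A.~Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.
\end{thebibliography}

\end{document}
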